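\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\reach}{\rightsquigarrow}

\title{Positional Attention: Simulating Parallel Computation\\ with One Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a positional Transformer, the attention weights do not depend on the data. Back de Luca et al.\ showed that such a network can nevertheless approximate any $R$-round Massively Parallel Computation (MPC) protocol with $N$ machines of memory $s$, using $N+1$ nodes, $2R\lceil\log N\rceil$ layers and $2s$ heads. Their proof routes messages through a Bene\v{s} network inside an auxiliary model of computation. We give a short proof without a routing algorithm. The messages of a round become the roots of one polynomial, and each machine reads its own messages from the values of that polynomial near its address. A single partial-fraction identity lets fixed attention compute these values. The proof covers all $N\ge2$ and $s\ge1$ directly, enlarges no embedding dimension, and needs only $R(\lceil\log N\rceil+1)$ layers.
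\end{abstract}

\section{Introduction}

Parallel computational models give a useful measure of what Transformers can express. In the MPC model \citep{andoni}, machines alternate between computing locally and sending messages to destinations of their choice. Self-attention can imitate this because its weights respond to the data \citep{sanford}. The weights of \emph{positional attention} are fixed in advance. The main theorem of \citet[Theorem~5.1]{source} says that this restriction costs only a logarithmic factor in depth.

The difficulty is to deliver messages with unknown destinations through a fixed pattern, while each node stores only $O(s)$ numbers. If messages travel along paths, one must show that they never pile up at a node. Attention, however, can form weighted sums as well as copy. We use this to store the messages of a group of machines jointly, as the roots of a polynomial whose values are spread evenly over the group. The degree of this polynomial does not depend on the destinations, so there is no congestion to analyze.

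\textbf{Our contributions.} We reprove the theorem with the following gains.

\textit{A shorter proof.} Communication reduces to one identity, \eqref{eq:merge}, and one limit, \eqref{eq:limit}. They replace the auxiliary model, the Bene\v{s} network, the two inductions on loads, and the conversion to data-agnostic routing.

\textit{No side conditions and fewer layers.} The argument assumes nothing about message lengths, and $N$ need not be a power of two. A round takes $\lceil\log N\rceil+1$ layers instead of $2\lceil\log N\rceil$.

\section{Related work}

\textbf{Transformers and MPC:} The only earlier proof we know is that of \citet{source}. It simulates MPC in a model with static communication, called PCOC, and then simulates PCOC by a network. As written, its routing argument takes $N$ to be a power of two and pads every nonempty message to at least $N/2$ words, which may enlarge $s$. The authors state that a more complicated proof avoids the padding. From their construction we keep the sink node, the identifier column, the one-hot encodings with logarithms of weights as queries, and the use of universal approximation. We invoke none of their lemmas. \citet{sanford} and \citet{liu} also decode messages from sums, but their attention depends on the data. \citet{arora} simulate arithmetic circuits by fixed convolutions and pointwise products.

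\textbf{Static communication:} MPC can be made oblivious by a sorting network, with polylogarithmic overhead \citep[Lemma~21]{schneider}. This does not give $2\lceil\log N\rceil$ steps: the network of \citet{batcher} has depth of order $\log^2N$, and that of \citet{aks} has a large constant and a difficult proof. \citet{dong} route obliviously in two rounds with an additive load of $O(N^2)$, which suits large memories.

\textbf{Polynomial methods:} Our algebraic ingredients are classical. \citet{minsky} communicate a set through values of the polynomial that has it as its set of roots. Product trees come from fast multipoint evaluation \citep{borodin}, and the link between such evaluation and the Cauchy matrices in \eqref{eq:merge} is used by \citet{gerasoulis}. What we add is the clustering of roots and evaluation points at the addresses, and its implementation with $2s$ heads.

\section{Preliminaries and notation}

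We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Words are real numbers, which includes the case of a finite alphabet. As in \citet{source}, each word travels with its sender and its position in the message. We combine these two into a \emph{tag} in $[Ns]$.

\begin{definition}[MPC]
In each of $R$ rounds, each machine $i\in[N]$ applies a \emph{local function}, which may depend on $i$ and on the round, to its memory. The result is a list of at most $s$ \emph{packets} $(a,\tau,b)$, with address $a\in[N]$, tag $\tau\in[Ns]$ and word $b\in\RR$. On a valid input, at most $s$ packets of a round have the same address. The new memory of machine $j$ consists of the pairs $(\tau,b)$ addressed to $j$. We list them by decreasing tag and pad with pairs $(0,0)$ to obtain a vector in $\RR^{2s}$.
\end{definition}

Let $n=N+1$. A \emph{state} is the $n\times(2s+1)$ matrix whose row $j\in[N]$ is the memory of machine $j$ followed by the identifier $j$. Row $n$, the \emph{sink}, is $(0,\dots,0,n)$. A protocol $\mathsf T$ maps an initial state $X$ to a final state $\mathsf T(X)$.

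\begin{definition}[Approximation]
An architecture \emph{approximates $\mathsf T$ to any accuracy} if, for every random valid input $X$ and every $\varepsilon>0$, it has a configuration $G$ with $\Pr(\|G(X)-\mathsf T(X)\|>\varepsilon)<\varepsilon$.
\end{definition}

On a finite set $S$ of inputs this gives uniform approximation: take $X$ uniform on $S$ and $\varepsilon<1/|S|$. For general Borel functions it is the notion in the following theorem, on which the original proof also relies.

\begin{fact}[{\citealp[Theorem~2.4]{hornik}}]\label{fact:uat}
Let $\mu$ be a Borel probability measure on $\RR^d$. Every Borel map $\RR^d\to\RR^{d'}$ is a limit in $\mu$-measure of multilayer perceptrons (MLPs) with one hidden layer.
\end{fact}

The activation can be any continuous nondecreasing function with limits $0$ and $1$ at $-\infty$ and $+\infty$. It can also be ReLU, since $\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$ is such a function.

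\section{The Positional Transformer architecture}

A layer of the positional Transformer of \citet{source} is the map
\begin{equation}\label{eq:arch}
F(X)=\Phi\Big(\Big(\bigoplus_{h}A^{h}XW_V^{h}\Big)W_O\oplus X\Big),
\qquad
A^h=\softmax\big((PW_Q^h)(PW_K^h)^\top\big).
\end{equation}
Here $X\in\RR^{n\times d_X}$, the index $h$ runs over $H$ heads, and $\oplus$ places matrices side by side. The softmax and the MLP $\Phi$ act on rows. The matrices $W_V^h$ and $W_O$ have $d_V$ and $d_O$ columns, and the positional encodings $P$ are shared by all layers. We fix
\begin{equation}\label{eq:dims}
n=N+1,\quad H=2s,\quad d_X=2s+1,\quad d_V=s,\quad d_O=s+1,\quad P=I_n .
\end{equation}
The original construction has the same $n$, $H$, $d_X$ and $P$, with $d_V=2s+1$ and $d_O=2s$.

An \emph{ideal layer} is a map $F$ of the same form in which the $A^h$ are any fixed row-stochastic matrices and $\Phi$ is any Borel map. Our ideal layers always preserve the identifier column and the sink row. In particular, $\Phi$ can act differently at each node. Unused columns hold zeros.

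\section{Expressivity of Positional Transformers}

We assume $N\ge2$, since for $N=1$ the original statement allows no layers.

\begin{theorem}\label{thm:main}
Let $\mathsf T$ be an MPC protocol with $R$ rounds, $N$ machines, local memory $s$ and Borel local functions. Positional Transformers with $N+1$ nodes, $2s$ heads and $2R\lceil\log N\rceil$ layers approximate $\mathsf T$ to any accuracy. This holds with the dimensions \eqref{eq:dims}, and already with $R(\lceil\log N\rceil+1)$ layers.
\end{theorem}

\emph{Proof overview:} Encode the content of a packet as a number $c>1$. If the packet has address $a$, give it the root $a-\delta/c$, where $\delta$ is small. Let $Q$ be the polynomial with all these roots. In the ratio $Q(j+\delta u)/Q(j)$, a packet addressed to $j$ contributes the factor $1+cu$, and every other factor tends to $1$ as $\delta\to0$. Hence $s+1$ values of $Q$ near $j$ reveal the messages for $j$. We compute these values by multiplying the factors of $Q$ along a binary tree, with one layer per level. The complete proof is in Appendix~\ref{app:proof}.

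\begin{remark}[Why the dimensions matter]
The original statement does not bound the embedding dimensions. If $2Ns+1$ columns are allowed, it follows from Lemma~\ref{lem:approx} alone. One ideal layer moves the memory of machine $i$ to the $i$-th block of columns. In a second, a uniform head shows every node the whole input, and $\Phi$ evaluates $\mathsf T$. This gives up the small local memory that defines MPC, so we keep to \eqref{eq:dims}. Our method also does not depend on packing the whole input into the digits of one number: over a finite alphabet it can be run with $O(s\log N\log(Ns))$ bits per coordinate (Appendix~\ref{app:finite}).
\end{remark}

\section{Limitations and future work}

Like the original theorem, Theorem~\ref{thm:main} bounds neither the hidden width of the MLPs nor the size of their weights. Our construction is numerically ill-conditioned, and even its finite version stores longer numbers than a scheme that only copies words. Because it uses weighted sums, it does not reprove the intermediate simulation of MPC by PCOC. It would be interesting to obtain the same parameters with $O(\log(Ns))$ bits per coordinate for all $s$.

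\appendix

\section{Expressivity results}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main} (Positional Transformers simulate MPC)}

Let $k=\lceil\log N\rceil$. We use two lemmas, proved in the next two subsections. The first performs all the communication.

\begin{lemma}\label{lem:eval}
Let $0<\delta<1/s$. For each $i\in[N]$, let $z_{i,1},\dots,z_{i,s}$ be real Borel functions of row $i$ of a state, and put $Q(y)=\prod_{i=1}^N\prod_{t=1}^s(y-z_{i,t})$. There are $k+1$ ideal layers after which each node $j\in[N]$ holds $Q(j+\delta u)$ for $u=0,\dots,s$.
\end{lemma}

The second turns ideal layers into actual ones. For random matrices $X,Y$ on one probability space, write $X\reach_LY$ if $G_m(X)\to Y$ in probability for some sequence $G_m$ of $L$-layer positional Transformers with dimensions \eqref{eq:dims}.

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item[(a)] If $X\reach_LY_m$ for all $m$ and $Y_m\to Y$ in probability, then $X\reach_LY$.
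\item[(b)] If $X\reach_LY$ and $Y\reach_{L'}Z$, then $X\reach_{L+L'}Z$.
\item[(c)] If $F$ is an ideal layer, then $X\reach_1F(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ and $X'$ be the random states before and after one round. It suffices to show $X\reach_{k+1}X'$. Lemma~\ref{lem:approx} then chains the $R$ rounds. Since $k+1\le2k$ and the identity is an ideal layer, it also lets us pad the depth to $2Rk$.

\textbf{Encoding:} Give a packet $(a,\tau,b)$ the \emph{code} $c=\tau+1/(1+e^{-b})\in(\tau,\tau+1)$ and the \emph{root} $a-\delta/c$. Let $z_{i,1},\dots,z_{i,s}$ be the roots of the packets sent by machine $i$, padded with zeros. None of them lies in $[N]$, because $0<\delta/c<1$. So $Q(j)\neq0$ for $j\in[N]$, and by Lemma~\ref{lem:eval} node $j$ can form the ratios
\begin{equation}\label{eq:limit}
\frac{Q(j+\delta u)}{Q(j)}=\prod_{i,t}\Big(1+\frac{\delta u}{j-z_{i,t}}\Big)
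\;\xrightarrow[\delta\to0]{}\;
q_j(u):=\prod_{t=1}^s(1+c_tu),\qquad u=1,\dots,s.
\end{equation}
Here $c_1\ge\dots\ge c_s$ are the codes addressed to $j$, padded with zeros. The limit holds because a packet addressed to $j$ contributes exactly $1+cu$, while in every other factor $j-z_{i,t}$ tends to a nonzero integer.

\textbf{Decoding:} For $v\in\RR^s$, let $q$ be the polynomial of degree at most $s$ with $q(0)=1$ and $q(u)=v_u$ for $u\in[s]$. Then $w^sq(-1/w)$ is a monic polynomial of degree $s$ in $w$. List the real parts of its roots in decreasing order. Replace each non-integer greater than $1$ by the pair $(\tau,b)$ it encodes, and every other number by $(0,0)$. Call the result $D(v)$.

The multiset of roots of a monic polynomial depends continuously on its coefficients. The replacement rule is Borel, and it is continuous at $0$ and at every code. Hence $D$ is Borel. At $v=(q_j(1),\dots,q_j(s))$ the monic polynomial is $\prod_t(w-c_t)$, so $D$ is continuous there and returns the new memory of machine $j$.

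Let the last $\Phi$ of Lemma~\ref{lem:eval} also form the ratios and apply $D$. This gives $k+1$ ideal layers whose output $X_\delta$ tends to $X'$ pointwise as $\delta\to0$. Parts (c) and (b) of Lemma~\ref{lem:approx} give $X\reach_{k+1}X_\delta$, and part (a) gives $X\reach_{k+1}X'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:eval} (Fixed attention evaluates the polynomial)}

\begin{proof}
The points $y_{j,u}=j+\delta u$, for $j\in[N]$ and $0\le u\le s$, are distinct. For $B\subseteq[N]$, expand in partial fractions:
\[
f_B(y):=\prod_{i\in B}\prod_{t=1}^s\frac{y-z_{i,t}}{y-y_{i,t}}
=1+\sum_{i\in B}\sum_{t=1}^s\frac{x^B_{i,t}}{y-y_{i,t}} .
\]
Thus $x^B_{i,t}$ is the residue of $f_B$ at $y_{i,t}$. Also put $x^B_{i,0}=f_B(i)$. If $B$ and $C$ are disjoint and $j\in B$, then $f_{B\cup C}=f_Bf_C$ and $f_C$ has no pole at $y_{j,u}$. Therefore, for $0\le u\le s$,
\begin{equation}\label{eq:merge}
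x^{B\cup C}_{j,u}=x^B_{j,u}\,f_C(y_{j,u})
=x^B_{j,u}\Big(1+\sum_{t=1}^s\sum_{i\in C}\frac{x^C_{i,t}}{j-i+\delta(u-t)}\Big).
\end{equation}

We maintain a partition of $[N]$ into intervals, in which node $j$ of interval $B$ holds $x^B_{j,0},\dots,x^B_{j,s}$. These fit in its row because $s+1\le2s$. The first layer computes them locally for the partition into singletons. Each further layer merges the intervals in adjacent pairs, a leftover interval being paired with $\emptyset$.

To merge, index the $2s$ heads by the possible values $h\in\{-s,\dots,s-1\}$ of $u-t$. Let $\kappa=(1-\delta s)/N$. For $j\in[N]$, let $C$ be the interval paired with that of $j$, and set
\[
A^h_{j,i}=\frac{\kappa}{|j-i+\delta h|}\le\frac1N\qquad(i\in C).
\]
Put the remaining mass of every row on the sink, whose memory is zero. Let every $W_V^h$ select the columns $x_{\cdot,1},\dots,x_{\cdot,s}$, and let $W_O$ form the sums $\sum_{t=1}^s(A^{u-t}XW_V^{u-t})_{j,t}$ for $u=0,\dots,s$. Since $|\delta h|<1$ and $C$ lies on one side of $j$, these equal $\pm\kappa$ times the double sums in \eqref{eq:merge}, with a sign determined by $j$. So $\Phi$ can carry out \eqref{eq:merge}.

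After $k$ merges the only interval is $[N]$. We have $f_{[N]}=Q/\omega$, where $\omega(y)=\prod_{i=1}^N\prod_{t=1}^s(y-y_{i,t})$ does not depend on the data. Node $j$ thus holds $Q(j)/\omega(j)$ and $Q(y_{j,t})/\omega'(y_{j,t})$ for $t\in[s]$. The last $\Phi$ also clears these constant denominators.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx} (Ideal layers can be approximated)}

\begin{proof}
(a) Convergence in probability is metrizable, and the closure of a set is closed.

(b) Let $G_m(X)\to Y$ and $G'_r(Y)\to Z$ in probability. Each network $G'_r$ is continuous, so $G'_r(G_m(X))\to G'_r(Y)$ in probability as $m\to\infty$. Hence $X\reach_{L+L'}G'_r(Y)$ for all $r$, and (a) applies.

(c) Write $F(X)=\Phi(U)$, where $U$ is the argument of $\Phi$ in \eqref{eq:arch}. Fact~\ref{fact:uat}, applied to the average of the laws of the rows of $U$, gives MLPs with $\Phi_m(U)\to\Phi(U)$ in probability. Take $W_K^h=I_n$ and $(W_Q^h)_{j,i}=\ln(A^h_{j,i}+\eta)$ with $\eta>0$. The resulting softmax weights $(A^h_{j,i}+\eta)/(1+n\eta)$ tend to $A^h_{j,i}$ as $\eta\to0$. Since $\Phi_m$ is continuous, $X\reach_1\Phi_m(U)$ for all $m$, and (a) applies.
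\end{proof}

\section{Precision over a finite alphabet}\label{app:finite}

This section is not needed for Theorem~\ref{thm:main}. It shows that over a finite alphabet the limit $\delta\to0$ can be replaced by reduction modulo a prime.

\begin{proposition}
If all words lie in $[M]$, then $\mathsf T$ is computed exactly by $R(k+1)$ ideal layers with dimensions \eqref{eq:dims}, in which the nodes store integers of $O(s\log N\log(NsM))$ bits and the attention weights are ratios of such integers.
\end{proposition}

\begin{proof}
Number the pairs $(\tau,b)$ by codes $c\in[NsM]$. Choose a prime $p$ with $NsM<p\le2NsM$ and take $\delta=p$. The points $y_{j,u}$ are still distinct, so \eqref{eq:merge} holds. Work in the ring $\mathbb Z_{(p)}$ of rationals with denominator prime to $p$, which contains all roots $z_{i,t}$. The difference $y_{j,u}-y_{i,t}$ is a unit if $i\ne j$, and is $p$ times a unit if $i=j$ and $t\ne u$. Hence $p^sx^B_{j,u}$ and the multiplier $f_C(y_{j,u})$ in \eqref{eq:merge} lie in $\mathbb Z_{(p)}$.

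Node $j$ stores $p^sx^B_{j,u}$ modulo $p^K$, starting with $K=(k+1)s+2$. In a merge, replace the weight $\kappa/|j-i+\delta h|$ by $r/(Np^K)$, where $r\in\{0,\dots,p^K-1\}$ is the inverse of $j-i+ph$ modulo $p^K$. The node then obtains $p^s(f_C(y_{j,u})-1)$ modulo $p^K$, and so $f_C(y_{j,u})$ modulo $p^{K-s}$. It can therefore perform \eqref{eq:merge} with $K$ lowered by $s$.

After $k$ merges, $K=s+2$. Up to units, $\omega(j)$ is $p^s$ and $\omega'(y_{j,t})$ is $p^{s-1}$, so node $j$ knows each $Q(j+pu)$ modulo $p^{s+1}$. Moreover, $Q(j)$ is $p^m$ times a unit, where $m\le s$ is the number of packets addressed to $j$. The product in \eqref{eq:limit} lies in $\mathbb Z_{(p)}$ and is congruent to $q_j(u)$ modulo $p$. Cancelling $p^m$ from the ratio, the node thus finds $q_j(0),\dots,q_j(s)$ modulo $p$. These values determine $q_j\in\mathbb F_p[u]$, whose factors $1+cu$ give the codes. All numbers used have $O((k+1)s\log p)$ bits.
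\end{proof}

\end{document}
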